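# The Price of Uniform Posterior Normality in Sparse High–Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to Gaussian a posterior can be if it must also contract, uniformly over $s$–sparse coefficient vectors, at prediction radius $r$ in the Gaussian linear model. We prove lower bounds on the sum of the contraction error and the total variation error. They hold for every prior chosen independently of the response and every choice of approximating mean and covariance. Suppose that the design has bounded sparse eigenvalues, and that $s$ is at least a power of the dimension $p$ and polynomially smaller than the effective dimension of the design. Then, over large bounded parameter sets, both errors can vanish if and only if $r^2/(s\log p)\to\infty$. In this regime no prior combines the minimax contraction rate with uniform posterior normality. For fixed $s$ and an orthogonal design, the best total error is of exact order $1/r$ when $\sqrt{\log p}\lesssim r\lesssim p^{1/5}$.

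KEY WORDS: Bernstein–von Mises theorem; GD prior; Laplace approximation; Lower bound; Sparse high–dimensional data.

## 1 Introduction

Consider the linear regression model

$$y=X\beta+\epsilon,\qquad \epsilon\sim \mathrm N(0,I_n), \tag{1}$$

where $X$ is a fixed $n\times p$ matrix and the true coefficient vector $\beta^*$ has at most $s$ non–zero entries. Two properties of the posterior are desirable. It should contract around $\beta^*$ at a rate that exploits sparsity. It should also be nearly Gaussian, so that a center and a covariance matrix describe it.

Goh and Dey (n.d.) pursued both properties with one prior. Their GD prior, proportional to $\exp\{-\sum_j\lambda_jc\beta_j^2/(1+c^2\beta_j^2)^{1/2}\}$, smooths the Laplace prior so that a Laplace approximation becomes available. They state two Bayesian oracle properties: contraction at rate $n^{-\kappa}$ for every $\kappa<1/2$ (their Theorem 1), and posterior normality (their Lemma 4, after Ghosal, 1997).

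These properties are in tension. In model (1), their limiting Gaussian has covariance $(X^{\mathrm T}X)^{-1}$ and spread $\sqrt{p/n}$, so the two conclusions cannot both hold when $p\gg n^{1-2\kappa}$. One could retune the prior, or replace it, and let the Gaussian have any covariance. We study how far such a repair can go.

The closest positive result is that of Castillo et al. (2015). Under compatibility conditions, their spike–and–slab posterior contracts uniformly at prediction radius of order $\sqrt{s\log p}$. This is the minimax order when $s\le p^{1-\alpha}$ for a fixed $\alpha>0$ (Raskutti et al., 2011). That posterior is approximately a mixture of Gaussians, and it reduces to one Gaussian under a lower bound on the non–zero coefficients, called a beta–min condition. Li and Lu (2026) obtain a single Gaussian limit in sparse generalized linear models, also under a beta–min condition.

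The negative results known to us concern particular priors or different questions. Castillo et al. (2015) and Bhattacharya et al. (2016) show that the Bayesian lasso contracts slowly. Katsevich (2023) bounds the Laplace approximation error from below for particular smooth posteriors. Leeb and Pötscher (2008) show that sparse oracle estimators have poor worst–case risk, which is a statement about sampling distributions. Barnes and Dytso (2025) study whether nearly linear Bayes estimators force nearly Gaussian priors. In our problem the approximating mean and covariance may depend on the data arbitrarily, so no linearity is available.

Our main result is that, for polynomially growing sparsity and regular designs, no choice of prior gives a single Gaussian approximation uniformly over the signal while keeping the minimax rate. The bound is sharp: enlarging the radius by any diverging factor removes the obstruction.

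Section 2 defines the error criterion. Section 3 gives the lower bounds, and Section 4 constructs priors that attain them. Section 5 draws the consequences for the oracle properties, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Divergence from the Gaussian Family

Rescaling the columns $X_j$ of $X$ does not affect sparsity, prediction error or Gaussianity. We therefore normalize them, and use the following conditions.

**A1.** $\|X_j\|=1$ for $j=1,\dots,p$.

**A2.** $\|X\beta\|^2\le\phi\|\beta\|^2$ for every $s$–sparse $\beta$, where $\phi\ge1$.

A1 is assumed throughout. Define the effective dimension and the parameter set by

$$d=p/\|X\|_{\mathrm{op}}^2\le p,\qquad \mathcal B=\{\beta:\|\beta\|_0\le s,\ \|X\beta\|\le B\}.$$

An orthogonal design has $d=p$ and $\phi=1$. A design with bounded condition number, as assumed by Goh and Dey, has $d\asymp p$ and $\phi=O(1)$. A normalized design with independent Gaussian entries, $p\ge n$ and $s\log p=o(n)$ has $d\asymp n$ and $\phi=O(1)$ with high probability.

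A *prior* is any Borel measure $\Pi$ on $\mathbb R^p$ whose posterior is proper for every $y$. It may depend on $X,s,B$ and the target radius, but not on $y$. Hierarchical priors are included. For a probability measure $\mu$, put

$$\Delta(\mu)=\inf_G\|\mu-G\|_{\mathrm{TV}},\qquad \|\mu-G\|_{\mathrm{TV}}=\sup_A|\mu(A)-G(A)|,$$

where $G$ ranges over all Gaussian laws, including degenerate ones. Our criterion is

$$\mathcal E(\Pi,r)=\sup_{\beta^*\in\mathcal B}E_{\beta^*}\Big[\Pi\big(\|X(\beta-\beta^*)\|>r\mid y\big)+\Delta\big(\Pi(\cdot\mid y)\big)\Big],\qquad \mathcal E^*(r)=\inf_\Pi\mathcal E(\Pi,r). \tag{2}$$

Thus $\mathcal E(\Pi,r)\to0$ says exactly that contraction and normality both hold uniformly. A lower bound on (2) applies to the Laplace approximation, to Gaussian variational approximations, and to a Gaussian on a selected submodel.

**Lemma 1.** *Suppose that $\mathcal E=\mathcal E(\Pi,r)<1$ and $R\ge r$. Let $\mu_y$ be the posterior conditioned on $\{\|X\beta\|\le R\}$. If $\beta^*\in\mathcal B$ and $\|X\beta^*\|\le R-r$, then*

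$$E_{\beta^*}\Delta(\mu_y)\le\mathcal E\quad\text{and}\quad E_{\beta^*}\,\mu_y\big(\|X(\beta-\beta^*)\|>r\big)\le\mathcal E .$$

To see this, note that the conditioning set has positive prior mass, because $0\in\mathcal B$ and $\mathcal E<1$. It contains the prediction ball of radius $r$ about $\beta^*$. Conditioning therefore cannot decrease the mass of that ball, and it moves the posterior in total variation by at most the mass outside the ball. Since $\Delta$ is 1–Lipschitz in total variation, the lemma follows.

## 3 Lower Bounds for Arbitrary Priors

### 3.1 Growing Sparsity

**Theorem 1.** *Under A1–A2, there is $c>0$, depending only on $\phi$, such that if $3\le s\le r^2\le cd$ and $B\ge80\phi r$, then*

$$\mathcal E^*(r)\ \ge\ c\min\Big\{1,\ \frac{sL}{r^2}\Big\},\qquad L=\log\min\{s,\ d/r^2\}.$$

The idea is as follows. Call a coordinate active if the posterior does not hold it very near zero. A coordinate with true value zero is active with polynomially small probability. A coordinate with true value of order $T\asymp r/\sqrt s$ must be active with constant probability. Hence the logarithm of this probability grows at average rate at least of order $L/T$.

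Changing a true coefficient tilts the posterior exponentially. A tilt leaves the covariance of a Gaussian unchanged and hardly moves a coordinate of tiny variance. The growth must therefore come from the non–Gaussian part of the posterior, which can supply it at rate at most of order $\mathcal ET$.

The proof bounds an average over signals with random support and independent amplitudes. The failure is therefore not confined to isolated parameter values.

### 3.2 Fixed Sparsity

When $s$ is fixed, a different argument gives a larger bound.

**Theorem 2.** *Under A1, there is a numerical constant $c>0$ such that if $s\ge1$, $1\le r\le cd^{1/5}$ and $B\ge2r$, then $\mathcal E^*(r)\ge c/r$.*

The proof uses only log–concavity of the approximating law. Hence Theorem 2 also holds when $G$ ranges over all log–concave laws, including skew–normal ones.

## 4 Priors Attaining the Bounds

### 4.1 General Designs

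Put $\Lambda=s\log(ep/s)$ and $\ell=\log\{2s\log(epB)\}$.

**Theorem 3.** *Under A1, for $1\le s\le p$ and $1\le r\le B$, there is a prior such that*

$$\mathcal E(\Pi,r)\le C\Big(\frac{\Lambda}{r^2}+\frac{\sqrt\ell}{r}\Big),$$

*where $C$ is a numerical constant. The prior can be taken to be a finite mixture of non–degenerate Gaussian laws.*

We place the prior on a net, as in Ghosal et al. (2000). We then randomize its weights so that one net point usually receives almost all the posterior mass. This step adapts the exponential shifts that Miller et al. (2013) used to partition graphs. Here one realization of the weights must work for every true parameter.

Let $\tau=r/4$, $\gamma=4\Lambda/\tau^2$ and $\mathcal M=\{X\beta:\beta\in\mathcal B\}$. Let $\mathcal A$ be a maximal subset of $\mathcal M$ with pairwise distances exceeding $\tau$.

**Lemma 2.** *Suppose that $\gamma\le1/64$ and $B\ge1$. There are numbers $\xi_a\in[0,8\Lambda]$, $a\in\mathcal A$, such that the scores $Y_a(x)=\xi_a-\gamma\|x-a\|^2/2$ satisfy, for every $x\in\mathcal M$,*

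$$\sum_{a\in\mathcal A}\exp\Big[2\Big\{Y_a(x)-\max_{a'}Y_{a'}(x)\Big\}\Big]\le N:=64s\log(epB).$$

### 4.2 Orthogonal Designs

For fixed $s$, a lattice prior removes the factor $\sqrt\ell$.

**Theorem 4.** *If $X^{\mathrm T}X=I_p$ and $r^2\ge64s\log(ep)$, then $\mathcal E^*(r)\le Cs^{3/2}/r$ for every $B$, where $C$ is a numerical constant.*

## 5 Bayesian Oracle Properties

**Corollary 1 (Polynomial sparsity).** *Let $p\to\infty$, and let A1–A2 hold with fixed $\phi$. Suppose that $p^\alpha\le s\le dp^{-\alpha}$ for a fixed $\alpha>0$, that $B^2/(s\log p)\to\infty$, and that $B\le e^p$. Then*

$$\mathcal E^*(r)\to0\quad\text{if and only if}\quad \frac{r^2}{s\log p}\to\infty .$$

*If also $s\le r^2\le\min\{s^2,dp^{-\alpha/2}\}$ and $B\ge80\phi r$, then*

$$\mathcal E^*(r)\asymp\min\Big\{1,\frac{s\log p}{r^2}\Big\}.$$

To verify this, note that $\mathcal E^*$ is non–increasing in $r$ and that $\ell=O(\log p)$. At $r^2=Ks\log p$ with fixed $K\ge1$, we eventually have $L\ge(\alpha/2)\log p$, so Theorem 1 keeps $\mathcal E^*$ away from zero. Theorem 3 at radius $\min\{r,B\}$ gives the converse. In the last assertion, $L\ge(\alpha/2)\log p$ again, and $r\le s$ gives $\sqrt\ell/r=O(s\log p/r^2)$.

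Theorems 2 and 4 give the second corollary.

**Corollary 2 (Fixed sparsity).** *Let $s$ be fixed and $X^{\mathrm T}X=I_p$. If $8\sqrt{s\log(ep)}\le r\le cp^{1/5}$ and $B\ge2r$, then $\mathcal E^*(r)\asymp1/r$.*

For fixed sparsity, then, the two properties are compatible at the minimax rate, but the best error there has order $(\log p)^{-1/2}$.

In the scaling of Goh and Dey, the singular values of the design have order $\sqrt n$, and the rate $n^{-\kappa}$ corresponds to $r\asymp n^{1/2-\kappa}$. Suppose that $p\ge n^\alpha$ and $1/2-\alpha/5<\kappa<1/2$. For large $n$ and every prior, Theorem 2 gives

$$\sup_{\|\beta^*\|_0\le1,\ \|\beta^*\|\le1}E_{\beta^*}\Big[\Pi(\|\beta-\beta^*\|>n^{-\kappa}\mid y)+\Delta\big(\Pi(\cdot\mid y)\big)\Big]\gtrsim n^{\kappa-1/2}.$$

In this range, the contraction exponent and the exponent of the uniform error sum to at most $1/2$. This covers every deterministic tuning of the GD prior, its gamma hyperprior, and its group version.

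## 6 Concluding Remarks

We have found the order of the best joint error of contraction and Gaussian approximation in the two regimes of Section 5. The priors of Section 4 serve to show sharpness. They depend on $s$ and $r$, and we do not claim that their credible sets have frequentist coverage. The lower bounds are proved for the Gaussian linear likelihood and do not cover priors fitted to the response.

One range remains open. For orthogonal designs, uniform normality at the minimax rate is possible when $s=o(\sqrt{\log p})$, by Theorem 4. It is impossible when $p^\alpha\le s\le p^{1-\alpha}$. We do not know where the transition between these cases occurs.

## APPENDIX: PROOFS

### Proof of theorem 1

Fix a prior. We may assume $\mathcal E=\mathcal E(\Pi,r)\le1/64$. Put

$$T=80r\sqrt{\phi/s},\qquad R=81\phi r,\qquad \eta=(2R^2/d)^{1/2},\qquad\delta=\sqrt\eta .$$

Then $T\ge80$. Taking $c$ small ensures $\eta\le1$, $s\le p/2$ and $L\ge\log3$. Let $\mu_y$ be as in Lemma 1.

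**Step 1: a random signal.** Draw $J_1,\dots,J_s$ uniformly without replacement from $\{1,\dots,p\}$. Independently, draw $b_1,\dots,b_s$ i.i.d. with density $3(T-b)^2/T^3$ on $[0,T]$. Let $\beta^*$ have entry $b_i$ at position $J_i$ and zeros elsewhere. By A2, $\|X\beta^*\|\le80\phi r\le R-r$, so Lemma 1 applies.

For $\beta\sim\mu_y$, put $\theta_i=X_{J_i}^{\mathrm T}X\beta$ and $\theta_i^*=X_{J_i}^{\mathrm T}X\beta^*$. By A2,

$$\|\theta\|\le\sqrt\phi R\le2\phi T\sqrt s. \tag{3}$$

Write $\langle\cdot\rangle$ for the average over independent draws from $\mu_y$. Write $E$ for the average over all randomness, and $E_i$ for the same average with $b_i$ set to zero.

When $b_i=0$, the data do not involve $J_i$, which is conditionally uniform on at least $p/2$ indices. Also $\sum_{j\le p}(X_j^{\mathrm T}w)^2\le pR^2/d$ whenever $\|w\|\le R$. Applying this to $w=X\beta$ and to $w=\sum_{k\ne i}b_kX_{J_k}$ gives

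$$E_i\theta_i^2\le\eta^2,\qquad E(\theta_i^*-b_i)^2\le\eta^2. \tag{4}$$

For fixed $(J,\epsilon)$, the measures $\mu_y$ form an exponential family with parameter $b$ and bounded statistic $\theta$. Let $\partial_i=\partial/\partial b_i$. For bounded $F$ with bounded continuous derivative, integration by parts gives

$$E\,\partial_iF=E\frac{2F}{T-b_i}-\frac3TE_iF. \tag{5}$$

The variance of $\theta_i$ under $\mu_y$ is $v_i=\partial_i\langle\theta_i\rangle$. We have $E(T-b_i)^{-2}=3/T^2$, and $E\theta_i^2\le4\phi^2T^2$ by (3) and exchangeability. Hence (4), (5) and the Cauchy–Schwarz inequality give

$$Ev_i\le4\sqrt3\,\phi+3. \tag{6}$$

**Step 2: a test function.** Put $\omega=L/64$ and $M=e^{4\omega}$. Then $M\le s^{1/16}\le s/2$. For $h\in[0,1]^s$ and $u\in[-T,\infty)^s$, define

$$w_i=\frac1s\exp\Big\{3\omega-\frac\omega T(b_i+u_i)\Big\},\qquad V_i(h,u)=\frac{h_iw_i}{1+\sum_kh_kw_k}.$$

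Since $w_i\le M/s\le1/2$, we have

$$0\le V_i\le \frac{Mh_i}s,\qquad\sum_iV_i\le1,\qquad\partial_iV_i=-\frac\omega TV_i(1-V_i)\le-\frac{\omega}{2T}V_i, \tag{7}$$

$$|V_i(h,u)-V_i(h',u)|\le\frac Ms|h_i-h_i'|+\frac{M^2}{s^2}\sum_k|h_k-h_k'|. \tag{8}$$

Moreover, $V(h,\cdot)$ is the gradient of the concave function $-(T/\omega)\log(1+\sum_kh_kw_k)$. Therefore

$$(u-u')^{\mathrm T}\{V(h,u)-V(h,u')\}\le0. \tag{9}$$

Take four independent draws $\theta^1,\dots,\theta^4$ under $\mu_y$, and set

$$D=\frac{\theta^1-\theta^2}2,\qquad U=\frac{\theta^1+\theta^2}2,\qquad U'=\frac{\theta^3+\theta^4}2 .$$

Let $\bar U_i=\max\{U_i,-T\}$, and let

$$h_i=\begin{cases}1,&|D_i|>\delta,\\ \min\{1,4(U_i)_+/T\},&|D_i|\le\delta.\end{cases}$$

Define $\bar U'$ and $h'$ in the same way from $(D,U')$. From now on, $V$ means $V(h,\bar U)$. We bound $W=E(U-U')^{\mathrm T}V$ from both sides.

**Step 3: a lower bound for $W$.** Differentiating the law of $(\theta^1,\theta^2)$ gives

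$$\partial_i\langle V_i\rangle=\langle\partial_iV_i\rangle+2\langle(U_i-U_i')V_i\rangle .$$

Since $h_i\le|D_i|/\delta+4|U_i|/T$, (4) gives $E_ih_i\le5\delta$. Apply (5) to $F=\langle V_i\rangle\ge0$, drop the first term on its right side, and sum over $i$. With (7), this yields

$$2W\ge\frac{\omega}{2T}E\sum_iV_i-\frac{15M\delta}T .$$

Call $i$ good if $T/4\le U_i\le2T$. This holds whenever $b_i\ge T/2$ and each of $|\theta_i^*-b_i|$, $|\theta_i^1-\theta_i^*|$ and $|\theta_i^2-\theta_i^*|$ is at most $T/8$.

We have $\Pr(b_i\ge T/2)=1/8$, and (4) gives $\Pr(|\theta_i^*-b_i|>T/8)\le0.01$. If $\|X(\beta-\beta^*)\|\le r$, then $\|\theta-\theta^*\|^2\le\phi r^2=sT^2/6400$, so at most $s/100$ indices have $|\theta_i-\theta_i^*|>T/8$. By Lemma 1 and exchangeability,

$$\Pr(i\text{ is good})\ge\tfrac18-0.01-2(\mathcal E+0.01)\ge\tfrac1{16}.$$

A good index has $h_iw_i\ge1/s$. If $f$ is the fraction of good indices, then $\sum_iV_i\ge f/(1+f)\ge f/2$. Thus

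$$2W\ge\frac{\omega}{64T}-\frac{15M\delta}T. \tag{10}$$

**Step 4: an upper bound for $W$.** Put $A=(\bar U-\bar U')^{\mathrm T}V$. Then

$$(U-U')^{\mathrm T}V\le A+\frac Ms\sum_i(-T-U_i')_+ .$$

The function $g(t)=(-T-t)_+$ is convex, non–increasing and at most $t^2/T$. In particular, $\partial_i\langle g(\theta_i)\rangle=\mathrm{Cov}_{\mu_y}(g(\theta_i),\theta_i)\le0$. Hence $Eg(U_i')\le Eg(\theta_i)\le E_ig(\theta_i)\le\eta^2/T$, and

$$W\le EA+M\delta/T. \tag{11}$$

If $U_i>3T$, then $V_i\le1/s$. So (3) and (7) give the pointwise bound

$$A\le3T+\|U\|/\sqrt s+T\le A_0:=(4+2\phi)T .$$

We claim that, for every $(J,b,\epsilon)$,

$$\langle A\rangle\le8A_0\Delta(\mu_y)+\frac{32M^2\delta}{Ts}\sum_i\sqrt{v_i}. \tag{12}$$

This is immediate if $\Delta(\mu_y)\ge1/8$. Otherwise take a Gaussian $G$ with $\zeta=\|\mu_y-G\|_{\mathrm{TV}}<1/8$. Let $Q$ and $Q_G$ be the laws of $(D,U,U')$ when the four draws come from $\mu_y$ and from $G$, respectively. Then $\|Q-Q_G\|_{\mathrm{TV}}\le4\zeta$.

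Let $\dagger$ denote the exchange of $U$ and $U'$. The sum and difference of two i.i.d. Gaussian vectors are independent, which is the elementary half of the characterization of Kac (1939). Hence $D,U,U'$ are independent under $Q_G$, and $Q_G^\dagger=Q_G$. The measure $Q_0=Q\wedge Q^\dagger\wedge Q_G$ is invariant under $\dagger$ and has mass at least $1-8\zeta$. Therefore

$$\langle A\rangle\le8\zeta A_0+\frac12\int(A+A^\dagger)\,dQ_0. \tag{13}$$

Put $x_i=|U_i-U_i'|$ and $\chi_i=\mathbf 1\{|D_i|\le\delta\}$, so that $|h_i-h_i'|\le4x_i\chi_i/T$. By (9) and then (8),

$$\begin{aligned}A+A^\dagger&=(\bar U-\bar U')^{\mathrm T}\{V(h,\bar U)-V(h',\bar U')\}\\&\le(\bar U-\bar U')^{\mathrm T}\{V(h,\bar U')-V(h',\bar U')\}\\&\le\frac{4M}{Ts}\sum_ix_i^2\chi_i+\frac{4M^2}{Ts^2}\sum_{i,k}x_ix_k\chi_k .\end{aligned}$$

The last expression is non–negative, so we may integrate it against $Q_G\ge Q_0$.

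Let $\sigma_i^2$ be the variance of $\theta_i$ under $G$. Under $Q_G$, we have $U_i-U_i'\sim\mathrm N(0,\sigma_i^2)$, and $D_k\sim\mathrm N(0,\sigma_k^2/2)$ is independent of $(U,U')$. Thus, for all $i,k$,

$$\int x_ix_k\chi_k\,dQ_G\le\sigma_i\sigma_k\,Q_G(|D_k|\le\delta)\le2\delta\sigma_i .$$

By Chebyshev's inequality, $\theta_i$ lies in an interval of length $4\sqrt{v_i}$ with $\mu_y$–probability at least $3/4$. The same event has $G$–probability at least $1/2$, which forces $\sigma_i\le4\sqrt{v_i}$. Substituting in (13) and letting $\zeta$ tend to $\Delta(\mu_y)$ proves (12).

**Step 5: conclusion.** Combining (6), (10)–(12) and Lemma 1 gives

$$\frac{\omega}{64}\le16(4+2\phi)T^2\mathcal E+C_1M^2\delta,$$

where $C_1$ depends only on $\phi$. By the definition of $L$,

$$M^2\delta=e^{L/8}(2R^2/d)^{1/4}\le11\sqrt\phi\,(r^2/d)^{1/8}.$$

Since $\omega\ge(\log3)/64$, a small enough $c$ makes $C_1M^2\delta\le\omega/128$. Hence $\mathcal E$ is at least a constant, depending only on $\phi$, times $L/T^2=sL/(6400\phi r^2)$. ∎

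### Proof of theorem 2

We may assume $\mathcal E=\mathcal E(\Pi,r)<1/4$. Apply Lemma 1 with $R=3r$, and put $\delta=1/(12r)$. Under $\mu_y$ we have $\sum_j(X_j^{\mathrm T}X\beta)^2\le pR^2/d$. Hence there is an index $j$ for which $\theta=X_j^{\mathrm T}X\beta$ satisfies $E\int\theta^2d\mu_\epsilon\le R^2/d$. Define

$$I_k=\big((2k-1)\delta,(2k+1)\delta\big],\qquad H(y)=\mu_y(\theta\in I_0),\qquad y_t=tX_j+\epsilon\quad(0\le t\le2r).$$

The gradient of $H$ is the covariance of $X\beta$ with an indicator, so $H$ is $R$–Lipschitz. By Markov's inequality,

$$\Pr\{H(y_0)<0.99\}\le\frac{100R^2}{d\delta^2}\le\frac{129600\,c^5}{r}. \tag{14}$$

At $t=2r$, the event $\theta\in I_0$ implies $\|X\beta-tX_j\|\ge|\theta-t|>r$. Thus $EH(y_{2r})<1/4$. For small $c$, the continuous function $t\mapsto\Pr\{H(y_t)\ge1/2\}$ therefore equals $1/2$ at some $t\in[0,2r]$. Fix this $t$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $u$–neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $\Phi(u)$. Applying it to $\{H(y_t)\ge1/2\}$ and $\{H(y_t)\le1/2\}$ gives

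$$\Pr\{1/3\le H(y_t)\le2/3\}\ge2\Phi\big(1/(6R)\big)-1\ge c_1/r$$

for a numerical $c_1>0$. By (14), for small $c$, the event

$$\Omega=\{H(y_0)\ge0.99,\ 1/3\le H(y_t)\le2/3\}$$

has probability at least $c_1/(2r)$.

The density of $\mu_{y_t}$ with respect to $\mu_{y_0}$ is proportional to $e^{t\theta}$. It varies by a factor at most $e$ over $I_{-1}\cup I_0\cup I_1$. On $\Omega$, therefore,

$$\mu_{y_t}(\theta\in I_{\pm1})\le e\cdot\frac{0.01}{0.99}\cdot\frac23<0.02 .$$

Suppose that, on $\Omega$, a log–concave $G$ is within $0.01$ of $\mu_{y_t}$. Put $g_k=G(\theta\in I_k)$. Then $0.32\le g_0\le0.68$ and $g_{\pm1}\le0.03\le g_0/10$.

Under a log–concave law, the measure of a translate of a convex set is a log–concave function of the translation (Prékopa, 1973). Hence $g_k\le g_010^{-|k|}$, and $\sum_kg_k\le0.68\cdot11/9<1$. This is a contradiction.

So $\Delta(\mu_{y_t})\ge0.01$ on $\Omega$, and Lemma 1 gives $\mathcal E\ge c_1/(200r)$. ∎

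### Proof of lemma 2

The set $\mathcal M$ lies in $\binom ps\le e^\Lambda$ subspaces of dimension at most $s\le\Lambda$. By volume comparison, a ball of radius $u\tau$ contains at most $e^\Lambda(1+2u)^\Lambda$ points of $\mathcal A$.

Fix $x\in\mathcal M$ and put $t_a=\gamma\|x-a\|^2/2$. Maximality of $\mathcal A$ and summation over shells give

$$\min_at_a\le2\Lambda,\qquad\sum_ae^{-t_a/2}\le e^\Lambda\sum_{k\ge0}\big\{(2k+3)e^{-k^2}\big\}^\Lambda\le e^{3\Lambda}. \tag{15}$$

Let the $\xi_a$ be independent, each the minimum of $8\Lambda$ and a standard exponential variable. Put

$$m=\lceil s\log(3pB^2)\rceil+1,\qquad u_0=\max\Big\{-\min_at_a,\ \log\frac{\sum_ae^{-t_a}}{m+1}\Big\}.$$

Then $u_0+t_a\ge0$ for all $a$, and $\sum_ae^{-u_0-t_a}\le m+1$.

We first show that $\Pr(\max_aY_a<u_0)\le e^{-m}$. If $u_0=-\min_at_a$, this probability is zero. Otherwise $\sum_ae^{-u_0-t_a}=m+1$, and $\Pr(Y_a\ge u_0)=e^{-u_0-t_a}$ unless $u_0+t_a>8\Lambda$. By (15), these exceptional terms sum to at most

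$$e^{-4\Lambda}e^{-u_0/2}\sum_ae^{-t_a/2}\le1.$$

So $\sum_a\Pr(Y_a\ge u_0)\ge m$, and independence gives the claim.

Next, let $Z_a=\min\{1,e^{2(Y_a-u_0)}\}$. These variables are independent and lie in $[0,1]$. Integration against the exponential density gives $EZ_a\le2e^{-u_0-t_a}$, so $\sum_aEZ_a\le4m$. Hence

$$\Pr\Big(\sum_aZ_a>8m\Big)\le e^{4(e-1)m-8m}\le e^{-m}.$$

When $\max_aY_a\ge u_0$, the sum in the lemma is at most $\sum_aZ_a$. It therefore exceeds $8m$ with probability at most $2e^{-m}$.

The set $\mathcal M$ has a $(1/B)$–net with at most $(3pB^2)^s$ points. By a union bound, some realization of the $\xi_a$ gives the bound $8m$ at every net point. Each difference $Y_a-Y_{a'}$ is $2\gamma B$–Lipschitz in $x$, so the bound $8me^{4\gamma}\le16m\le N$ holds on all of $\mathcal M$. ∎

### Proof of theorem 3

Since $\mathcal E\le2$, we may assume that $\Lambda/r^2$ and $\ell/r^2$ are below a small numerical constant. Note that $\log N\le6\ell$.

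For each $a\in\mathcal A$, choose $\beta_a\in\mathcal B$ with $X\beta_a=a$. Give it prior mass proportional to $e^{\xi_a/\gamma}$, with $\xi_a$ from Lemma 2. Fix $x=X\beta^*\in\mathcal M$, let $a^*$ maximize $Y_a(x)$, and put $\Gamma_a=\{Y_{a^*}(x)-Y_a(x)\}/\gamma\ge0$. The posterior weights are

$$\pi_a\propto\exp\{-\Gamma_a+\epsilon^{\mathrm T}(a-x)\}.$$

Lemma 2, together with $\xi_a\le8\Lambda$ and $Y_{a^*}(x)\ge-2\Lambda$, gives

$$\sum_ae^{-2\gamma\Gamma_a}\le N,\qquad\|a-x\|^2\le2\Gamma_a+5\tau^2. \tag{16}$$

**Normality.** The function

$$\Psi(t)=E\log\sum_a\exp\{-\Gamma_a+t\epsilon^{\mathrm T}(a-x)\}$$

is convex. Keeping only the term $a^*$ shows that it is non–negative. Gaussian integration by parts (Stein, 1981) gives

$$\Psi'(1)=\frac12E\sum_{a,a'}\pi_a\pi_{a'}\|a-a'\|^2\ge\frac{\tau^2}2E\big(1-\max_a\pi_a\big).$$

Let $q=4\gamma+\sqrt\ell/\tau\le1/8$. Subadditivity of $t\mapsto t^q$, Jensen's inequality and (16) give

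$$\Psi'(1)\le\Psi(2)\le\frac1q\log\sum_ae^{-q\Gamma_a+2q^2\|a-x\|^2}\le\frac{\log N}q+10q\tau^2,$$

because $q-4q^2\ge2\gamma$. Consequently

$$E\big(1-\max_a\pi_a\big)\le C\big(\Lambda/r^2+\sqrt\ell/r\big). \tag{17}$$

A point mass is a degenerate Gaussian, so (17) bounds the second term of (2).

**Contraction.** If $\|a-x\|^2\ge15\tau^2$, then (16) gives $\Gamma_a\ge5\tau^2$ and $\|a-a^*\|^2\le4\Gamma_a+20\tau^2\le8\Gamma_a$. Hence

$$E\pi_a\le E(\pi_a/\pi_{a^*})^{1/8}=e^{-\Gamma_a/8+\|a-a^*\|^2/128}\le e^{-\Gamma_a/16}.$$

Since $2\gamma\le1/32$, the sum over these $a$ is at most $Ne^{-5\tau^2/32}\le C/r^2$. As $15\tau^2<r^2$, this bounds the first term of (2).

**Smoothing.** Replace each atom by $\mathrm N(\beta_a,\zeta^2I_p)$. The posterior is then a finite Gaussian mixture. As $\zeta\downarrow0$, its weights tend to $\pi_a$ and its components concentrate at the $\beta_a$, uniformly for bounded $y$. The laws of $y$ for $\beta^*\in\mathcal B$ are uniformly tight. Since $\Delta$ is at most one minus the largest weight, and $15\tau^2<r^2$, both bounds persist for small $\zeta$ after enlarging $C$. ∎

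### Proof of theorem 4

Put $\tau=r/\sqrt s\ge8$, and let $\Pi$ be counting measure on $(\tau\mathbb Z)^p$. Write $X^{\mathrm T}y=\beta^*+z$, where $z\sim\mathrm N(0,I_p)$. Let $\hat\beta$ be the lattice point nearest to $X^{\mathrm T}y$, and let $u_j$ be the distance from $\beta_j^*+z_j$ to $\tau(\mathbb Z+1/2)$. The posterior is a product measure, and

$$\Pi(\beta_j\ne\hat\beta_j\mid y)\le2\sum_{k\ge0}e^{-\tau u_j-k\tau^2/2}\le3e^{-\tau u_j}.$$

The standard normal density sums to at most $(2\pi)^{-1/2}+1/\tau\le1$ over any translate of $\tau\mathbb Z$. Hence $Ee^{-\tau u_j}\le\int e^{-\tau|w|}dw=2/\tau$.

The event $\max_j|z_j|\le\tau/4$ fails with probability at most $2pe^{-\tau^2/32}$. On this event, every null coordinate has $\hat\beta_j=0$ and $u_j\ge\tau/4$. Also $\|\hat\beta-\beta^*\|\le\tau\sqrt s=r$, so each term in (2) is at most $\Pi(\beta\ne\hat\beta\mid y)$. Therefore

$$\mathcal E(\Pi,r)\le2\big(2pe^{-\tau^2/32}+3pe^{-\tau^2/4}+6s/\tau\big)\le Cs/\tau,$$

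where we used $p\le e^{\tau^2/64}$. ∎

## REFERENCES

Barnes, L., and Dytso, A. (2025), "Functional uniqueness and stability of Gaussian priors in optimal L1 estimation," arXiv:2511.16864.

Bhattacharya, A., Dunson, D. B., Pati, D., and Pillai, N. S. (2016), "Sub-optimality of some continuous shrinkage priors," arXiv:1605.05671.

Borell, C. (1975), "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, 30, 207–216.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian linear regression with sparse priors," *The Annals of Statistics*, 43, 1986–2018.

Ghosal, S. (1997), "Normal approximation to the posterior distribution for generalized linear models with many covariates," *Mathematical Methods of Statistics*, 6, 332–348.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000), "Convergence rates of posterior distributions," *The Annals of Statistics*, 28, 500–531.

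Goh, G., and Dey, D. K. (n.d.), "Bayesian Modeling of Sparse High–Dimensional Data using Divergence Measures," manuscript, University of Connecticut.

Kac, M. (1939), "On a characterization of the normal distribution," *American Journal of Mathematics*, 61, 726–728.

Katsevich, A. (2023), "The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction," arXiv:2306.07262.

Leeb, H., and Pötscher, B. M. (2008), "Sparse estimators and the oracle property, or the return of Hodges' estimator," *Journal of Econometrics*, 142, 201–211.

Li, H., and Lu, X. (2026), "Bernstein-von Mises theorem for sparse generalized linear models," arXiv:2605.27137.

Miller, G. L., Peng, R., and Xu, S. C. (2013), "Parallel graph decompositions using random shifts," *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*, 196–203.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

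Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution," *The Annals of Statistics*, 9, 1135–1151.
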